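# A stable Hurwitz–Radon theorem and the tightness of tensor partition bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Partitioning a real $\ell\times n\times n$ tensor into fibers gives $\|\mathcal T\|_F^2\le \ell n\|\mathcal T\|_\sigma^2$, and the Hurwitz–Radon theorem determines when equality is possible. We prove that for $3\log_2(2n)\le\ell\le n$ the right hand side can be multiplied by $1-10^{-5}/\log_2(2n/\ell)$. It follows that for real $n\times\cdots\times n$ tensors of any order $d\ge3$, the fiber bounds on the spectral and nuclear norms are attained when $n\in\{1,2,4,8\}$ and are off by an absolute constant factor for every other $n$. We also show that a real sum-of-squares formula of size $[r,s,n]$ with $3\log_2(4s)\le r\le s$ requires $n\ge s+10^{-5}s/\log_2(4s/r)$. For $r\le10^{-7}s$ this exceeds $r+s$, which lower bounds derived from nonsingular bilinear maps cannot reach.

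**Keywords:** spectral norm, nuclear norm, tensor partition, best rank-one approximation ratio, sum-of-squares formula

**MSC:** 15A60, 15A69, 11E25

## 1 Introduction

All tensors and matrices in this paper are real. We use calligraphic letters for tensors and bold letters for matrices and vectors, and all logarithms are to base 2. The Euclidean inner product of tensors is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_F$ is the associated Frobenius norm.

**Definition 1.1.** *The spectral norm and the nuclear norm of $\mathcal T\in\mathbb R^{n_1\times\cdots\times n_d}$ are*
$$\|\mathcal T\|_\sigma=\max_{\|\mathbf x_1\|_2=\cdots=\|\mathbf x_d\|_2=1}\langle\mathcal T,\mathbf x_1\circ\cdots\circ\mathbf x_d\rangle,\qquad \|\mathcal T\|_\star=\max_{\|\mathcal X\|_\sigma\le1}\langle\mathcal T,\mathcal X\rangle .$$

Li [1] proposed to estimate these norms by partitioning $\mathcal T$ into subtensors $\mathcal T_1,\dots,\mathcal T_m$. The resulting inequalities are
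$$\max_j\|\mathcal T_j\|_\sigma\le\|\mathcal T\|_\sigma\le\Big(\sum_j\|\mathcal T_j\|_\sigma^2\Big)^{1/2},\qquad \Big(\sum_j\|\mathcal T_j\|_\star^2\Big)^{1/2}\le\|\mathcal T\|_\star\le\sum_j\|\mathcal T_j\|_\star . \tag{1}$$
They were proved for general partitions by Chen and Li [2] and by Kong [3], who also examined their tightness on two examples. Taking the subtensors to be the fibers along the last mode gives the *fiber bounds*
$$\|\mathcal T\|_\sigma\ge\frac{\|\mathcal T\|_F}{\sqrt{n_1\cdots n_{d-1}}},\qquad \|\mathcal T\|_\star\le\sqrt{n_1\cdots n_{d-1}}\,\|\mathcal T\|_F. \tag{2}$$

The minimum of $\|\mathcal T\|_\sigma/\|\mathcal T\|_F$ over a tensor space is its best rank-one approximation ratio [4, 5]. Li, Nakatsukasa, Soma and Uschmajew [6] showed that equality in (2) is governed by the Hurwitz problem, which concerns the following objects.

**Definition 1.2.** *A sum-of-squares formula of size $[r,s,n]$ is a bilinear map $f:\mathbb R^r\times\mathbb R^s\to\mathbb R^n$ with $\|f(\mathbf x,\mathbf y)\|_2=\|\mathbf x\|_2\|\mathbf y\|_2$ for all $\mathbf x,\mathbf y$. The least $n$ for which one exists is denoted by $r*s$.*

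In particular, for $n\times\cdots\times n$ tensors of order $d\ge 3$, equality in (2) is possible exactly when $n\in\{1,2,4,8\}$ [6]. For other $n$ the ratio is known only in a few small cases [7]. Random tensors show that (2) is correct up to a factor depending only on $d$ [8]. These results leave a basic question open.

**Question 1.1.** *Are the fiber bounds asymptotically tight for $n\times\cdots\times n$ tensors as $n\to\infty$?*

We answer this question in the negative for every $d\geq 3$. The main step is the following stable form of the Hurwitz–Radon bound (Theorem 3.2): if $3\log(2n)\le\ell\le n$, then every $\mathcal T\in\mathbb R^{\ell\times n\times n}$ satisfies
$$\|\mathcal T\|_F^2\le\Big(1-\frac{10^{-5}}{\log(2n/\ell)}\Big)\,\ell n\,\|\mathcal T\|_\sigma^2 . \tag{3}$$
From it we obtain a gap in (2) that is uniform in $d\ge3$ and $n\notin\{1,2,4,8\}$ (Theorem 3.3).

Inequality (3) also gives new information on the exact Hurwitz problem. The general lower bounds on $r*s$ that we know of come from the topology of nonsingular bilinear maps; see [9, 10, 11]. They never exceed $r+s-1$, because multiplication of polynomials is a nonsingular map of that size. Stronger bounds are known for formulas with integer coefficients [12]. For arbitrary real coefficients and $3\log(4s)\le r\le s$, Theorem 3.4 gives
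$$r*s\ge s+\frac{10^{-5}\,s}{\log(4s/r)} .$$
To our knowledge, this is the first such bound to exceed $r+s$. It does so when $r\le10^{-7}s$, and it gives no improvement for $r=s$.

The slices of a tensor that nearly attains (2) give rise to approximately anticommuting matrices. Dimension bounds for such matrices were proved by Slofstra [13] and by Ostrev and Vidick [14] in the study of XOR games, and a defect of order $(\log n)^{-C}$ could be extracted from arguments of that kind. Hrubeš [15] obtained related bounds for exactly anticommuting matrices of nearly full rank. We use two tools from quantum information, Nayak's random access code argument [16] and a union bound of the type proved by Gao [17, 18]. The new ingredient is to carry out the dimension count inside a space of $O(n^2/\ell)$ dimensions that already contains, approximately, $\ell$ orthogonal directions. This replaces $\log n$ by $\log(2n/\ell)$ and produces the absolute gap.

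Section 2 collects notation and two known lemmas. Section 3 contains the main results and three examples. Section 4 lists what remains open.

## 2 Preliminaries

We regard $\mathcal T\in\mathbb R^{\ell\times n\times n}$ as a list of slices $\mathbf A_1,\dots,\mathbf A_\ell\in\mathbb R^{n\times n}$ and put $\mathbf A(\mathbf x)=\sum_ix_i\mathbf A_i$. Then $\|\mathcal T\|_\sigma=\max_{\|\mathbf x\|_2=1}\|\mathbf A(\mathbf x)\|_\sigma$.

**Definition 2.1.** *The defect of a nonzero tensor $\mathcal T\in\mathbb R^{\ell\times n\times n}$ is*
$$\delta(\mathcal T)=1-\frac{\|\mathcal T\|_F^2}{\ell n\|\mathcal T\|_\sigma^2}\in[0,1).$$

A *density operator* on a finite-dimensional Euclidean space is a positive semidefinite operator $\rho$ of trace one. Its entropy $H(\rho)=-\operatorname{tr}(\rho\log\rho)$ satisfies
$$-\log\lambda_{\max}(\rho)\le H(\rho)\le\log\operatorname{rank}\rho . \tag{4}$$
We write $h(p)=-p\log p-(1-p)\log(1-p)$. This function is concave, it increases on $[0,1/2]$, and $h(0.06)<1/3$.

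**Lemma 2.1.** [16] *Let $\rho_b$, $b\in\{0,1\}^k$, be density operators. For $1\le t\le k$, let $Q_{t,0}$ and $Q_{t,1}$ be complementary orthogonal projections. With $b$ and $t$ uniform and independent, put $p=\mathbb E\operatorname{tr}(Q_{t,1-b_t}\rho_b)$. Then*
$$H(\mathbb E\rho_b)-\mathbb EH(\rho_b)\ge k(1-h(p)).$$

*Proof.* The case $k=1$ is Holevo's bound [19] combined with Fano's inequality. In general, let $\rho_u$ be the average of $\rho_b$ over the strings $b$ that begin with $u$. The left hand side telescopes as
$$\sum_{t=1}^k\ \mathbb E_{u\in\{0,1\}^{t-1}}\Big[H(\rho_u)-\tfrac12H(\rho_{u0})-\tfrac12H(\rho_{u1})\Big].$$
Apply the case $k=1$ to each bracket with the projections $Q_{t,0},Q_{t,1}$, and use the concavity of $h$. □

The next lemma is a form of the union bound in [17, 18].

**Lemma 2.2.** *If $R_1,\dots,R_k$ are orthogonal projections and $w$ is a unit vector, then*
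$$1-\langle w,R_k\cdots R_1w\rangle\le2\sum_{u=1}^k\|w-R_uw\|^2 .$$

*Proof.* Let $w_0=w$, $w_u=R_uw_{u-1}$, $a=\langle w,w_k\rangle$ and $e=\sum_u\|w-R_uw\|^2$. Then
$$1-a=\sum_u\langle w-R_uw,\ w_{u-1}-w_u\rangle,\qquad \sum_u\|w_{u-1}-w_u\|^2=1-\|w_k\|^2\le1-a^2 .$$
The Cauchy–Schwarz inequality gives $(1-a)^2\le e(1-a^2)\le2e(1-a)$. □

## 3 Main results

We first pass from a tensor of small defect to orthogonal matrices that nearly anticommute. We then show that the factors of a product of these matrices can be read off from the product, and finally we count dimensions.

Fix $\mathcal T\in\mathbb R^{\ell\times n\times n}$ with $\ell\ge2$ and $\|\mathcal T\|_\sigma=1$. Put $\delta=\delta(\mathcal T)$ and $\delta_i=1-\|\mathbf A_i\|_F^2/n$, so that $\delta$ is the average of the $\delta_i$.

Let $N=2n$, and let $\mathbb M$ be the space $\mathbb R^{N\times N}$ with the normalized inner product and norm
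$$(\mathbf X,\mathbf Y)=\frac1N\operatorname{tr}(\mathbf X^T\mathbf Y),\qquad\|\mathbf X\|=(\mathbf X,\mathbf X)^{1/2}.$$
Orthogonal matrices are unit vectors of $\mathbb M$. Multiplication on either side by an orthogonal matrix preserves $\|\cdot\|$, and multiplication by a matrix of spectral norm at most one does not increase it.

Let $\mathbf O_i$ be an orthogonal factor in the polar decomposition of $\mathbf A_i$, and define
$$\mathbf S_i=\begin{pmatrix}\mathbf 0&\mathbf A_i\\ \mathbf A_i^T&\mathbf 0\end{pmatrix},\qquad \mathbf U_i=\begin{pmatrix}\mathbf 0&\mathbf O_i\\ \mathbf O_i^T&\mathbf 0\end{pmatrix},\qquad \mathbf J=\begin{pmatrix}\mathbf I&\mathbf 0\\ \mathbf 0&-\mathbf I\end{pmatrix}.$$
The matrices $\mathbf S_i$ and $\mathbf U_i$ are symmetric and anticommute with $\mathbf J$, and $\mathbf U_i^2=\mathbf I$. Moreover,
$$\Big\|\sum_ix_i\mathbf S_i\Big\|_\sigma\le\|\mathbf x\|_2\qquad(\mathbf x\in\mathbb R^\ell). \tag{5}$$
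Hence the Gram matrix $\mathbf G=\big((\mathbf S_i,\mathbf S_j)\big)_{i,j}$ satisfies
$$\mathbf 0\preceq\mathbf G\preceq\mathbf I,\qquad G_{ii}=1-\delta_i . \tag{6}$$
Finally, put $\varepsilon_{ij}=\frac14\|\mathbf U_i\mathbf U_j+\mathbf U_j\mathbf U_i\|^2$, and note that $\varepsilon_{ii}=1$.

**Lemma 3.1.** *We have $\|\mathbf U_i-\mathbf S_i\|^2\le\delta_i$. The average of $\varepsilon_{ij}$ over the pairs $i\ne j$ is at most $9\delta$.*

*Proof.* The singular values $\sigma_1,\dots,\sigma_n$ of $\mathbf A_i$ lie in $[0,1]$. Thus
$$\|\mathbf U_i-\mathbf S_i\|^2=\frac1n\sum_q(1-\sigma_q)^2\le\frac1n\sum_q(1-\sigma_q^2)=\delta_i .$$

For $i\ne j$, let $\mathbf F=\mathbf S_i\mathbf S_j+\mathbf S_j\mathbf S_i$ and $\mathbf K=2\mathbf I-\mathbf S_i^2-\mathbf S_j^2$. Then $\mathbf 0\preceq\mathbf K\preceq2\mathbf I$ and $\operatorname{tr}\mathbf K=N(\delta_i+\delta_j)$. By (5), $(\mathbf S_i\pm\mathbf S_j)^2\preceq2\mathbf I$, so both $\mathbf K-\mathbf F$ and $\mathbf K+\mathbf F$ are positive semidefinite. The trace of their product is nonnegative, which gives
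$$\|\mathbf F\|^2\le\|\mathbf K\|^2\le2(\delta_i+\delta_j).$$
Also,
$$\|\mathbf U_i\mathbf U_j-\mathbf S_i\mathbf S_j\|\le\sqrt{\delta_i}+\sqrt{\delta_j}\le\sqrt{2(\delta_i+\delta_j)},$$
and the same holds with $i$ and $j$ exchanged. Therefore $2\sqrt{\varepsilon_{ij}}\le3\sqrt{2(\delta_i+\delta_j)}$, that is, $\varepsilon_{ij}\le\frac92(\delta_i+\delta_j)$. Averaging completes the proof. □

The matrix $\mathbf W_a=\mathbf J\mathbf U_a$ is orthogonal and skew-symmetric. Consequently
$$\Phi_a(\mathbf Y)=\mathbf W_a\mathbf Y\mathbf W_a^T$$
is a self-adjoint involution of $\mathbb M$ that preserves matrix products. Its two spectral projections are
$$P_{a,c}=\tfrac12\big(\mathrm{id}+(-1)^c\Phi_a\big),\qquad c\in\{0,1\}.$$
Given indices $i_1,\dots,i_k\in\{1,\dots,\ell\}$, not necessarily distinct, we define the orthogonal matrices
$$\mathbf X_b=\mathbf U_{i_1}^{b_1}\cdots\mathbf U_{i_k}^{b_k},\qquad b\in\{0,1\}^k .$$

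**Lemma 3.2.** *Let $b$ be uniform on $\{0,1\}^k$. For $1\le a\le\ell$ and $1\le t\le k$,*
$$\mathbb E_b\|P_{a,1}\mathbf X_b\|^2\le\sum_{u}\varepsilon_{a\,i_u},\qquad \mathbb E_b\|P_{i_t,1-b_t}\mathbf X_b\|^2\le\sum_{u\ne t}\varepsilon_{i_t\,i_u}. \tag{7}$$

*Proof.* The map $C_j(\mathbf Y)=\mathbf U_j\mathbf Y\mathbf U_j$ is a self-adjoint involution of $\mathbb M$. Thus $\frac12(\mathrm{id}\pm C_j)$ are orthogonal projections. Since $C_j\mathbf W_a=-\mathbf J\mathbf U_j\mathbf U_a\mathbf U_j$, we have
$$\big\|\mathbf W_a-\tfrac12(\mathrm{id}+C_j)\mathbf W_a\big\|^2=\varepsilon_{aj},\qquad \tfrac12(\mathrm{id}-C_a)\mathbf W_a=\mathbf W_a. \tag{8}$$
Cyclicity of the trace gives
$$(\mathbf X_b,\Phi_a\mathbf X_b)=(\mathbf W_a,\mathbf X_b^T\mathbf W_a\mathbf X_b)=\big(\mathbf W_a,\ C_{i_k}^{b_k}\cdots C_{i_1}^{b_1}\mathbf W_a\big).$$
Averaging over $b$, we get
$$\mathbb E_b\|P_{a,1}\mathbf X_b\|^2=\tfrac12\big[1-(\mathbf W_a,R_k\cdots R_1\mathbf W_a)\big],\qquad R_u=\tfrac12(\mathrm{id}+C_{i_u}).$$
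The first inequality now follows from Lemma 2.2 and (8).

For the second inequality take $a=i_t$. The inner product $(\mathbf X_b,\Phi_a\mathbf X_b)$ is now multiplied by $(-1)^{b_t}$ before averaging. This replaces $R_t$ by $\frac12(\mathrm{id}-C_{i_t})$, which fixes $\mathbf W_{i_t}$ by (8). Lemma 2.2 applies again. □

A dimension count in the whole space $\mathbb M$ gives a first bound.

**Theorem 3.1.** *If $\mathcal T\in\mathbb R^{\ell\times n\times n}$ is nonzero and $\ell\ge3\log(2n)$, then*
$$\delta(\mathcal T)>\frac1{450\log(2n)}.$$

*Proof.* Normalize $\|\mathcal T\|_\sigma=1$ and suppose that the conclusion fails. Let $k=\lceil3\log(2n)\rceil\le\ell$. Choose distinct indices $i_1,\dots,i_k$ uniformly at random. By Lemmas 3.1 and 3.2, for some choice we have
$$p=\mathbb E_{b,t}\|P_{i_t,1-b_t}\mathbf X_b\|^2\le9(k-1)\delta<\frac{27}{450}=0.06 .$$
Apply Lemma 2.1 with $Q_{t,c}=P_{i_t,c}$, taking $\rho_b$ to be the projection of $\mathbb M$ onto the line through $\mathbf X_b$. Since $H(\rho_b)=0$ and $\dim\mathbb M=4n^2$,
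$$2\log(2n)\ge k(1-h(p))>\tfrac23k\ge2\log(2n),$$
a contradiction. □

When $\ell$ is comparable to $n$, the space $\mathbb M$ is too large for this count to give a constant. In the next proof we replace it by a much smaller subspace, and we replace the rank-one operators $\rho_b$ by operators of large entropy.

**Theorem 3.2.** *If $\mathcal T\in\mathbb R^{\ell\times n\times n}$ is nonzero and $3\log(2n)\le\ell\le n$, then*
$$\delta(\mathcal T)>\frac{10^{-5}}{\log(2n/\ell)}.$$

*Proof.* Normalize $\|\mathcal T\|_\sigma=1$ and put $L=\log(2n/\ell)\ge1$. If $\log(2n)\le200L$, Theorem 3.1 gives $\delta>1/(90000L)$, and we are done. We may therefore assume that $\log\ell=\log(2n)-L>199L$. In particular, $1/\ell\le10^{-5}/L$.

Suppose that $\delta\le10^{-5}/L$. By Lemma 3.1, the average $\eta$ of $\varepsilon_{ij}$ over all pairs $(i,j)$ satisfies
$$\eta\le9\delta+1/\ell\le10^{-4}/L.$$
Let $k=\lceil4L+6\rceil\le11L$ and $\alpha=(\sqrt k+1)\sqrt\eta$. Then
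$$\alpha\le(\sqrt{11}+1)10^{-2}<0.044,\qquad\sqrt\delta<0.004. \tag{9}$$

Choose $i_1,\dots,i_k,j,a\in\{1,\dots,\ell\}$, $t\in\{1,\dots,k\}$ and $b\in\{0,1\}^k$ uniformly and independently. Define
$$\mathbf Y=\mathbf X_b\mathbf U_j,\qquad\mathbf Z=\mathbf X_b\mathbf S_j .$$
For a random matrix $\mathbf B$, write $[\mathbf B]=(\mathbb E\|\mathbf B\|^2)^{1/2}$. By Lemma 3.1 and (6),
$$[\mathbf Y-\mathbf Z]\le\sqrt\delta,\qquad[\mathbf Z]^2=1-\delta. \tag{10}$$

*Step 1. The extra factor $\mathbf U_j$ has little effect on (7).* Since $\Phi_i(\mathbf U_j)=-\mathbf U_i\mathbf U_j\mathbf U_i$, we have $\|\mathbf U_j-\Phi_i(\mathbf U_j)\|=2\sqrt{\varepsilon_{ij}}$. As $\Phi_i$ preserves products,
$$P_{i,c}\mathbf Y=(P_{i,c}\mathbf X_b)\mathbf U_j+\tfrac12(-1)^c\,\Phi_i(\mathbf X_b)\big(\Phi_i(\mathbf U_j)-\mathbf U_j\big).$$
Hence $\|P_{i,c}\mathbf Y\|\le\|P_{i,c}\mathbf X_b\|+\sqrt{\varepsilon_{ij}}$ for all $i$ and $c$. Lemma 3.2 and the triangle inequality for $[\,\cdot\,]$ give
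$$[P_{a,1}\mathbf Y]\le\alpha,\qquad[P_{i_t,1-b_t}\mathbf Y]\le\alpha. \tag{11}$$

*Step 2. Construction of a small subspace.* The matrices $\mathbf V_i=\mathbf J\mathbf S_i$ are skew-symmetric and have spectral norm at most one. Therefore
$$\Psi(\mathbf B)=\frac1\ell\sum_{i=1}^\ell\mathbf V_i\mathbf B\mathbf V_i^T$$
is a self-adjoint operator on $\mathbb M$ with eigenvalues in $[-1,1]$. Its matrix is $\ell^{-1}\sum_i\mathbf V_i\otimes\mathbf V_i$. By (6), the sum of the squares of its eigenvalues is
$$\frac1{\ell^2}\sum_{i,i'}\big(\operatorname{tr}\mathbf V_i^T\mathbf V_{i'}\big)^2=\frac{N^2}{\ell^2}\|\mathbf G\|_F^2\le\frac{4n^2}{\ell}.$$
Thus at most $16n^2/\ell$ eigenvalues are at least $1/2$.

Let $D$ be the larger of $\ell$ and the number of these eigenvalues. Let $\Pi$ be the orthogonal projection onto the span of $D$ orthonormal eigenvectors belonging to the largest eigenvalues of $\Psi$. Since $\ell\le n$,
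$$\ell\le D\le16n^2/\ell,\qquad\mathrm{id}-\Pi\preceq2(\mathrm{id}-\Psi). \tag{12}$$

*Step 3. The matrices $\mathbf Y$ and $\mathbf Z$ are close to this subspace.* Because $\mathbf Y$ is orthogonal, $\|\mathbf V_a\mathbf Y\|^2=\|\mathbf Y\mathbf V_a\|^2=1-\delta_a$. It follows that
$$1-(\mathbf Y,\mathbf V_a\mathbf Y\mathbf V_a^T)=1-(\mathbf Y\mathbf V_a,\mathbf V_a\mathbf Y)=\delta_a+\tfrac12\|\mathbf V_a\mathbf Y-\mathbf Y\mathbf V_a\|^2 .$$
Furthermore, $\|\mathbf V_a-\mathbf W_a\|\le\sqrt{\delta_a}$, so
$$\|\mathbf V_a\mathbf Y-\mathbf Y\mathbf V_a\|\le\|\mathbf W_a\mathbf Y-\mathbf Y\mathbf W_a\|+2\sqrt{\delta_a}=2\|P_{a,1}\mathbf Y\|+2\sqrt{\delta_a}.$$
The index $a$ is independent of $\mathbf Y$. Taking expectations and using (9), (11) and (12), we obtain
$$[\mathbf Y-\Pi\mathbf Y]^2\le2\,\mathbb E\big(\mathbf Y,(\mathrm{id}-\Psi)\mathbf Y\big)\le2\delta+4(\alpha+\sqrt\delta)^2<0.01 .$$
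Together with (10), this gives
$$[\mathbf Y-\Pi\mathbf Z]<0.104,\qquad[\mathbf Z-\Pi\mathbf Z]<0.104. \tag{13}$$

*Step 4. The dimension count.* For fixed $i_1,\dots,i_k$ and $b$, define a positive semidefinite operator on $\mathbb M$ by
$$M_b(\mathbf B)=\frac1\ell\sum_{j=1}^\ell(\mathbf X_b\mathbf S_j,\mathbf B)\,\mathbf X_b\mathbf S_j .$$
The matrices $\mathbf X_b\mathbf S_1,\dots,\mathbf X_b\mathbf S_\ell$ have Gram matrix $\mathbf G$. Hence $M_b$ has the same nonzero eigenvalues as $\mathbf G/\ell$, and (6) gives $\lambda_{\max}(M_b)\le1/\ell$ and $\operatorname{tr}M_b\le1$. Put
$$\rho_b=\Pi M_b\Pi+\big(1-\operatorname{tr}(\Pi M_b\Pi)\big)\frac{\Pi}{D}.$$
This is a density operator supported on the range of $\Pi$, and $\lambda_{\max}(\rho_b)\le2/\ell$. By (4) and (12),
$$H(\mathbb E_b\rho_b)-\mathbb E_bH(\rho_b)\le\log\frac{16n^2}{\ell}-\log\frac\ell2=2L+3. \tag{14}$$

Let $p=\mathbb E_{b,t}\operatorname{tr}(P_{i_t,1-b_t}\rho_b)$. By (10), (11) and (13), its average over $i_1,\dots,i_k$ satisfies
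$$\begin{aligned}\mathbb Ep&\le[P_{i_t,1-b_t}\Pi\mathbf Z]^2+1-[\Pi\mathbf Z]^2\\&\le\big(\alpha+[\mathbf Y-\Pi\mathbf Z]\big)^2+\delta+[\mathbf Z-\Pi\mathbf Z]^2\\&<0.148^2+10^{-5}+0.104^2<0.04 .\end{aligned}$$
Fix indices for which $p<0.04$. By Lemma 2.1, the left hand side of (14) is at least $k(1-h(p))>k/2\ge2L+3$. This contradiction proves the theorem. □

We can now answer Question 1.1.

**Theorem 3.3.** *Let $d\ge3$ and $n\notin\{1,2,4,8\}$. Every real $n\times\cdots\times n$ tensor $\mathcal T$ of order $d$ satisfies*
$$\|\mathcal T\|_\sigma\ge\frac{\|\mathcal T\|_F}{\sqrt{(1-10^{-5})\,n^{d-1}}},\qquad\|\mathcal T\|_\star\le\sqrt{(1-10^{-5})\,n^{d-1}}\ \|\mathcal T\|_F. \tag{15}$$

*Proof.* First let $d=3$ and $\|\mathcal T\|_\sigma=1$. The first inequality then says that $\delta\ge10^{-5}$. For $n\ge15$ we have $3\log(2n)\le n$, so this follows from Theorem 3.2 with $\ell=n$.

For $n\le14$ it suffices to show that $\delta\ge n^{-2}$. Suppose not. For a unit vector $\mathbf x$, the singular values $\sigma_q\in[0,1]$ of $\mathbf A(\mathbf x)$ satisfy
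$$\sum_{q=1}^n(1-\sigma_q^2)=n\,\mathbf x^T(\mathbf I-\mathbf G)\mathbf x\le n\operatorname{tr}(\mathbf I-\mathbf G)=n^2\delta<1 .$$
Thus $\mathbf A(\mathbf x)$ is invertible for all $\mathbf x\ne\mathbf 0$, and $(\mathbf x,\mathbf y)\mapsto\mathbf A(\mathbf x)\mathbf y$ makes $\mathbb R^n$ a division algebra. By Hopf's theorem [10], $n$ is a power of two. The hypothesis excludes this for $n\le14$.

For general $d$, fixing the last $d-3$ indices partitions $\mathcal T$ into $n^{d-3}$ subtensors $\mathcal T_j$ of size $n\times n\times n$. By the case just proved and (1),
$$\|\mathcal T\|_F^2=\sum_j\|\mathcal T_j\|_F^2\le(1-10^{-5})n^2\sum_j\|\mathcal T_j\|_\sigma^2\le(1-10^{-5})n^{d-1}\|\mathcal T\|_\sigma^2 .$$
For the nuclear norm, apply this inequality to $\mathcal X$ in the estimate $\langle\mathcal T,\mathcal X\rangle\le\|\mathcal T\|_F\|\mathcal X\|_F$, and maximize over $\|\mathcal X\|_\sigma\le1$. □

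We next apply these bounds to the Hurwitz problem.

**Theorem 3.4.** *If $3\log(4s)\le r\le s$, then*
$$r*s\ge s+\max\Big\{\frac{s}{450\log(4s)},\ \frac{10^{-5}\,s}{\log(4s/r)}\Big\}. \tag{16}$$
*If, in addition, $r\le10^{-7}s$, then $r*s>r+s$.*

*Proof.* Let $f$ be a formula of size $[r,s,n]$. For a unit vector $\mathbf x$ the map $f(\mathbf x,\cdot)$ is an isometry, so $n\ge s$. The right hand side of (16) is less than $2s$, so we may assume that $n<2s$.

Pad the $r\times s\times n$ coefficient tensor of $f$ with zeros to obtain $\mathcal T\in\mathbb R^{r\times n\times n}$. Then $\|\mathcal T\|_\sigma=1$ and $\|\mathcal T\|_F^2=rs$. Hence
$$n-s=n\,\delta(\mathcal T)\ge s\,\delta(\mathcal T).$$
Since $3\log(2n)\le3\log(4s)\le r\le n$, Theorems 3.1 and 3.2 apply and give (16). The last assertion follows because $u\log(4/u)<10^{-5}$ for $0<u\le10^{-7}$. □

We finish with three examples. The first two use the classical Hurwitz–Radon construction, which gives a formula of size $[2a,2^a,2^a]$ for every $a\ge1$ [9].

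**Example 3.1.** Let $r=96$ and $s=2^{30}$. A lower bound derived from nonsingular maps is at most $s+95$, whereas (16) gives
$$96*2^{30}\ge2^{30}+74565 .$$
More generally, let $s=2^a$ and $r=4a$ with $a\ge6$. Two Hurwitz–Radon formulas with orthogonal ranges give a formula of size $[r,s,2s]$. Therefore
$$\frac{s}{450\log(4s)}\le r*s-s\le s .$$
In this range the excess $r*s-s$ is determined up to a logarithmic factor. Nonsingular maps can only give a lower bound of order $\log s$.

**Example 3.2.** A logarithmic lower bound on $\ell$ is needed in Theorems 3.1 and 3.2. Put $a=\lceil\ell/2\rceil$. Place $\lfloor n/2^a\rfloor$ copies of a formula of size $[\ell,2^a,2^a]$ along the diagonals of the slices, and fill the rest with zeros. The resulting tensor has defect less than $2^a/n$. For $\ell\le(2-\varepsilon)\log n$, this is at most $\sqrt2\,n^{-\varepsilon/2}$. Thus the factor $3$ in the hypothesis cannot be replaced by any number less than $2$.

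**Example 3.3.** The logarithm in Theorem 3.2 is the limit of our method. Let $\mathbf E_1,\dots,\mathbf E_{2a}$ be the slices of a formula of size $[2a,2^a,2^a]$. Let $\mathbf D_1,\dots,\mathbf D_m$ be the diagonal matrices formed from the rows of a Hadamard matrix of order $m$. Consider the $\ell=2am$ orthogonal matrices $\mathbf E_i\otimes\mathbf D_u$, of order $n=2^am$.

Their Gram matrix is $\mathbf G=\mathbf I$, and the average of the corresponding numbers $\varepsilon_{ij}$ is $1/(2a)$. On the other hand, $\log(2n/\ell)=a-\log a$. So near anticommutation and (6) alone cannot give a bound of larger order than $1/\log(2n/\ell)$. This family violates (5) when $m>1$, so it does not show that Theorem 3.2 itself is sharp.

## 4 Conclusions

We have proved a stable version of the Hurwitz–Radon bound for real $\ell\times n\times n$ tensors with $3\log(2n)\le\ell\le n$. It shows that for real $n\times\cdots\times n$ tensors of order at least three, the fiber bounds are either attained or separated from the truth by an absolute factor. It also gives lower bounds on $r*s$ that exceed $r+s$ when $3\log(4s)\le r\le10^{-7}s$.

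The constant $10^{-5}$ has not been optimized, and two substantial questions remain. We do not know whether the factor $\log(2n/\ell)$ in Theorem 3.2 can be removed. Also, the argument needs nearly square slices, so it does not decide whether $n*n$ grows faster than linearly.
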